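\documentclass[12pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}

\title[Enumerating extreme equilibria]{Bounds and algorithms for enumerating the extreme equilibria of bimatrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Nash equilibria of a possibly degenerate bimatrix game are described by finitely many extreme equilibria. We show that every $n\times n$-game has fewer than $3.91^n$ of them, and for all large $n$ we construct degenerate games with more than $3.72^n$. The upper bound comes with a randomized enumeration algorithm whose running time matches it up to a polynomial factor. For games of fixed rank, the number and the running time drop to $3.08^n$, again up to a polynomial factor. For fixed $m$ and $k<m$, the maximal number of extreme equilibria of an $m\times n$-game of rank $k$ is $\Theta(n^{m+\lfloor k/2\rfloor})$.
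\end{abstract}

\maketitle

\section{Introduction}

The Nash equilibria of a bimatrix game form a finite union of polytopes, whose vertices are called \emph{extreme equilibria}. They determine the whole equilibrium set \cite{jansen,mangasarian,winkels}, so that solving a game completely means listing them. The two basic questions on this \emph{enumeration problem} are how long the list can be and how long it takes to produce it.

An extreme equilibrium is a pair of vertices of the two best response polyhedra. For an $n\times n$-game, each of these polyhedra has $O(2.599^n)$ vertices by the Upper Bound Theorem. In a non-degenerate game a vertex has at most one partner, so the same bound holds for the equilibria \cite{keiding}, and von Stengel \cite{stengel-99} constructed games with $\Omega(2.414^n)$ of them. In a degenerate game a vertex can have many partners, and counting vertices only gives the product bound $O(6.75^n)$. Degenerate games arise routinely, for instance from game trees, and the standard enumeration algorithms are designed to handle them \cite{ahjs,arss}. Yet we are not aware of a published exponential improvement of the product bound, nor of a published family of games that exceeds the vertex bound exponentially.

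Our starting point is Theobald's study \cite{theobald} of the enumeration problem for games $(A,B)$ in which $A+B$ has rank~1. He gives a parametric algorithm and, for non-degenerate games, bounds its running time in terms of the product of the two vertex numbers. He points out that equilibrium enumeration lacks a counterpart of the Upper Bound Theorem, and he asks for enumeration algorithms that take advantage of any fixed rank~$k$.

Here we treat both issues without a non-degeneracy assumption. As the main result, we locate the exponential growth rate of the maximal number of extreme equilibria within about five percent. Every $m\times n$-game has fewer than $3.91^{(m+n)/2}$ extreme equilibria (Theorem~\ref{th:upper}), and for all large $n$ there are degenerate $n\times n$-games with more than $3.72^n$ (Theorem~\ref{th:lower}). In the worst case, enumerating equilibria is therefore exponentially harder than enumerating the vertices of both polyhedra. The upper bound is proved by a polynomial time sampling procedure which returns each extreme equilibrium with probability at least $3.91^{-(m+n)/2}$. Repeating it yields a randomized enumeration algorithm.

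A low rank provably helps. For $n\times n$-games of fixed rank, a variant of the procedure finds all extreme equilibria with high probability in time $3.08^n$ times a polynomial (Theorem~\ref{th:rank}). This is exponentially less than any algorithm needs in the worst case for arbitrary games. If the number $m$ of rows is fixed, we determine the effect of the rank up to a constant factor: for $k<m$, the maximal number of extreme equilibria of $m\times n$-games of rank $k$ has order $n^{m+\lfloor k/2\rfloor}$ (Theorem~\ref{th:rows}).

We do not determine the exact growth rates for square games, and our results do not narrow the gap for non-degenerate games.

Section~\ref{se:prelim} fixes the notation and reviews earlier work. The construction is given in Section~\ref{se:lower} and the sampling algorithm in Section~\ref{se:sampling}. Section~\ref{se:rows} deals with a fixed number of rows.

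\section{Preliminaries\label{se:prelim}}

\subsection{Bimatrix games and extreme equilibria}

Let $A,B\in\R^{m\times n}$ be the payoff matrices of the row and the column player. Throughout, $N=m+n$, and the $N$ pure strategies are also called \emph{labels}. The best response polyhedra are
\begin{align*}
\overline P&=\{(x,\pi_2)\in\R^m\times\R \,:\, x\ge0,\ B^Tx\le\pi_2\one,\ \one^Tx=1\},\\
\overline Q&=\{(y,\pi_1)\in\R^n\times\R \,:\, Ay\le\pi_1\one,\ y\ge0,\ \one^Ty=1\}.
\end{align*}
Each of them has one inequality for every label. A point \emph{has} a label if the corresponding inequality is binding, and a pair of points is \emph{completely labeled} if every label occurs at one of them at least. The Nash equilibria, together with their payoffs, are the completely labeled pairs in $\overline P\times\overline Q$.

\begin{definition}
An \emph{extreme equilibrium} is a completely labeled pair of vertices of $\overline P$ and $\overline Q$. We write $e(A,B)$ for their number.
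\end{definition}

\begin{example}
Let $B=0$ and
\[
A=\begin{pmatrix}1&1&-1&-1\\-1&-1&1&1\end{pmatrix}.
\]
The two rows give the only vertices of $\overline P$. The polyhedron $\overline Q$ has eight vertices: the four columns, and the four uniform mixtures of a left and a right column. Each column is in equilibrium with one row and each mixture with both, so $e(A,B)=12$.
\end{example}

Adding a constant to all payoffs does not change the extreme equilibria. If $A$ and $B^T$ are nonnegative and have no zero column, one can pass to the polytopes
\[
P=\{x\in\R^m \,:\, x\ge0,\ B^Tx\le\one\},\qquad
Q=\{y\in\R^n \,:\, Ay\le\one,\ y\ge0\}.
\]
The map $(x,\pi_2)\mapsto x/\pi_2$ is a label-preserving bijection from the vertices of $\overline P$ to the nonzero vertices of $P$, and likewise for $Q$; see \cite{arss,stengel-02}. Hence $P$ and $Q$ have exactly $e(A,B)+1$ completely labeled vertex pairs, the additional one being $(0,0)$.

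The \emph{direct sum} $G\oplus G'$ of two games in this form has block diagonal payoff matrices. Its polytopes are the products of those of the summands, so
\begin{equation}\label{eq:sum}
e(G\oplus G')+1=(e(G)+1)(e(G')+1).
\end{equation}

\subsection{Earlier work on the number and enumeration of equilibria}

By McMullen's Upper Bound Theorem \cite{mcmullen}, dual cyclic polytopes have the largest number of vertices for a given dimension and number of facets. In particular, an $n$-polytope with at most $2n$ facets has $O((27/4)^{n/2})$ vertices, and for fixed $d$ the maximum for $d$-polytopes with at most $n$ facets is $\Theta(n^{\lfloor d/2\rfloor})$.

Von Stengel's non-degenerate games \cite{stengel-99} are built from two dual cyclic polytopes, where neighboring labels are swapped in one of them. Ickstadt, Theobald and von Stengel \cite{its} extended this construction to non-square games. They showed that for a fixed number of rows it asymptotically attains the vertex bound. We use the same swap in Section~\ref{se:lower}.

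Enumeration by vertex pairs goes back to Mangasarian \cite{mangasarian}. Algorithms for degenerate games were given by Audet, Hansen, Jaumard and Savard \cite{ahjs} and by Avis, Rosenberg, Savani and von Stengel \cite{arss}. One of the methods in \cite{arss} runs through the vertices of $P$ and, for each of them, through the vertices of the complementary face of $Q$. Our sampling procedure has the same two stages.

\subsection{Games of fixed rank}

Following Kannan and Theobald \cite{kt}, a game has \emph{rank $k$} if $\rank(A+B)\le k$. For rank~1, Adsul, Garg, Mehta, Sohoni and von Stengel \cite{agmss} find one equilibrium in polynomial time and describe all of them by a parametric linear program. They also exhibit non-degenerate rank~1-games with $2^n-1$ equilibria. From rank~3 on, finding one equilibrium is PPAD-hard \cite{mehta}. The enumeration results in \cite{flr,gjm} concern a different restriction, namely a low rank of the individual payoff matrices.

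\section{Games with many extreme equilibria\label{se:lower}}

We encode mixed strategies by polynomials. Let $M$ be a matching in the path on the integers, that is, a finite set of disjoint pairs $\{i,i+1\}$. As in Gale's description of cyclic polytopes \cite{gale}, the polynomial
\[
f_M(t)=\prod_{\{i,i+1\}\in M}(t-i)(t-i-1)
\]
is nonnegative on the integers. Its zeros are the integers covered by $M$, and they determine $M$. A path with $s$ vertices has $\binom{s-h}{h}$ matchings with $h$ edges.

We begin with a simple construction for zero-sum games, which serves as the lower bound for every fixed rank. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=2.618\ldots$

\begin{prop}\label{pr:zerosum}
There are zero-sum $n\times n$-games with $\Omega(\varphi^{2n}/n^2)$ extreme equilibria.
\end{prop}

\begin{proof}
Let $d=2h+1\le n$. Let $L$ be the $d\times(n-d)$-matrix such that $(f(1),\dots,f(d))L=(f(d+1),\dots,f(n))$ for all polynomials $f$ of degree at most $2h$, and set
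\[
A=-B=\begin{pmatrix}0&L\\-L^T&0\end{pmatrix}.
\]
For a matching $M$ with $h$ edges in $\{1,\dots,n\}$, let $x_M$ be the mixed strategy proportional to $(f_M(1),\dots,f_M(d),0,\dots,0)$. Then $(x_M,0)\in\overline P$. This point has the labels of the last $n-d$ rows and of the first $d$ columns, which force $\pi_2=0$. It has $2h$ further labels at the zeros of $f_M$, which determine the polynomial up to a factor. Hence it is a vertex.

By symmetry, $(x_M,0)$ is also a vertex of $\overline Q$, where it has the labels of the first $d$ rows and of the last $n-d$ columns. So all $\binom{n-h}{h}^2$ pairs $(x_M,x_{M'})$ are extreme equilibria. Since $\sum_h\binom{n-h}{h}$ is a Fibonacci number of order $\varphi^n$, a suitable $h$ gives the claim.
\end{proof}

In these games the two polynomials live on disjoint sets of labels. To obtain more equilibria we let them share labels, and we allow both to vanish at a shared label. Each such double zero uses up an additional degree of freedom. It is paid for by an additional strategy of the row player with payoff identically zero, and these strategies in turn provide room for further zeros of the first polynomial.

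Let $C=\{1,\dots,2\ell\}$, and let $\sigma$ be the involution of $C\cup\{0\}$ that fixes $0$ and swaps $2i-1$ with $2i$.

\begin{definition}
A \emph{covering pair} $(M_1,M_2)$ consists of a matching $M_1$ in the path $1,2,\dots,2\ell$ and a matching $M_2$ in the path $\sigma(1),\sigma(2),\dots,\sigma(2\ell)$ which together cover $C$. Let $c(\ell,a,b)$ be the number of covering pairs with $|M_1|=a$ and $|M_2|=b$. In such a pair, exactly
\[
z=2a+2b-2\ell
\]
elements are covered twice.
\end{definition}

\begin{lemma}\label{le:game}
If $c(\ell,a,b)>0$ and $j\ge0$, then there is a rational $(2a+2j+1)\times(2b+1)$-game with at least $c(\ell,a,b)\binom{z+j+1}{j}$ extreme equilibria.
\end{lemma}

\begin{proof}
We name the columns and rows by the sets
\[
K=\{0,1,\dots,2b\},\qquad R=\{2b+1,\dots,2a+2b+2j+1\}.
\]
Since $b\le\ell$ and $z\ge0$, the labels are $0$, the elements of $C$, and a set $D\subseteq R$ of $z+2j+1$ consecutive integers. For $x\in\R^R$ let $f_x$ be the polynomial of degree at most $2a+2j$ with $f_x(i)=x_i$ for $i\in R$. For $y\in\R^K$ let $g_y$ be the polynomial of degree at most $2b$ with $g_y(\sigma(i))=y_i$ for $i\in K$. Both depend linearly on the vector, so we can define $A$ and $B$ by
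\[
(B^Tx)_i=\begin{cases}-f_x(i),& i\in K\cap C,\\0,& i=0,\end{cases}
\qquad
(Ay)_i=\begin{cases}-g_y(\sigma(i)),& i\in R\cap C,\\0,& i\in D.\end{cases}
\]

Take a covering pair $(M_1,M_2)$ with $a$ and $b$ edges, and one of the $\binom{z+j+1}{j}$ matchings $M_3$ with $j$ edges in the path $D$. The polynomial $f_{M_1\cup M_3}$ has degree $|R|-1$ and is nonnegative on the integers. Hence a positive multiple of it equals $f_x$ for a mixed strategy $x$, and $(x,0)\in\overline P$. The labels of this point are $0$ and the elements covered by $M_1\cup M_3$. The label $0$ forces $\pi_2=0$, and the other labels then determine $f_x$ up to a factor. So $(x,0)$ is a vertex.

In the same way, a positive multiple of $f_{\sigma(M_2)}$ equals $g_y$ for a mixed strategy $y$. The point $(y,0)\in\overline Q$ has the labels in $D$ and those covered by $M_2$. As $D\neq\emptyset$, these labels force $\pi_1=0$, and $(y,0)$ is a vertex as well.

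The two vertices are completely labeled because $M_1$ and $M_2$ cover $C$. Their labels determine $M_1$, $M_2$ and $M_3$, so all these extreme equilibria are distinct.
\end{proof}

Next we count the covering pairs, with a weight $\kappa$ for every element that is covered twice.

\begin{lemma}\label{le:transfer}
We have $\sum_{a,b}c(\ell,a,b)\kappa^{z}=(H_\kappa^\ell)_{11}$, where
\[
H_\kappa=\begin{pmatrix}
2+\kappa^2&\kappa&\kappa&1\\
\kappa&1+\kappa^2&0&\kappa\\
\kappa&0&1+\kappa^2&\kappa\\
1&\kappa&\kappa&\kappa^2
\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
Split $C$ into the blocks $\{2i-1,2i\}$. Each block is an edge of both paths. Consecutive blocks are joined by the edge $\{2i,2i+1\}$ of the first path and the edge $\{2i-1,2i+2\}$ of the second. As the state between two blocks, record which of the two matchings use their joining edge. Order the states as $\emptyset,\{1\},\{2\},\{1,2\}$. At both ends of $C$ the state is $\emptyset$.

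Given the states on both sides of a block, it remains to decide which matchings contain the block itself. A matching can do so only if it occurs in neither state. Reversing a transition or exchanging the matchings preserves its weight, so the following cases suffice.
\begin{itemize}
\item For $\emptyset\to\emptyset$, one or both matchings contain the block. The total weight is $2+\kappa^2$.
\item For $\emptyset\to\{1\}$, the matching $M_2$ must contain it, with weight $\kappa$.
\item For $\{1\}\to\{1\}$, the matching $M_1$ covers both elements and $M_2$ may contain the block. This gives $1+\kappa^2$.
\item For $\{1\}\to\{2\}$, the even element cannot be covered.
\item For the transitions from $\emptyset$, $\{1\}$ and $\{1,2\}$ to $\{1,2\}$, there is no choice, and $0$, $1$ and $2$ elements are covered twice, respectively.
\end{itemize}
These are the entries of $H_\kappa$.
\end{proof}

For $\kappa=0$ the largest eigenvalue of $H_\kappa$ is $1+\sqrt2$, the growth rate of von Stengel's games. Balancing the double zeros against the additional strategies leads to a considerably larger rate.

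\begin{thm}\label{th:lower}
For all sufficiently large $n$ there is a degenerate $n\times n$-game with more than $3.72^n$ extreme equilibria. Its payoffs can be taken from a fixed finite set of rational numbers.
\end{thm}

\begin{proof}
For $0<w<1$ put $\kappa=\sqrt w/(1-w)$, and let $\lambda$ be the largest eigenvalue of $H_\kappa$. The characteristic polynomial of $H_\kappa$ at $\kappa^2+\mu$ equals $(\mu-1)\chi(\mu)$, where
\[
\chi(\mu)=(\mu-1)(\mu^2-2\mu-1)-4\kappa^2\mu .
\]
For $w=1/3.72$ we have $\kappa^2=0.50281\ldots$ and
\[
\chi(3.72-\kappa^2)=6.465\ldots-6.470\ldots<0 .
\]
So $\chi$ has a root larger than $3.72-\kappa^2$, which means that $w\lambda>1$. By continuity we can fix some $w<1/3.72$ with $w\lambda>1$, and then some $\theta$ with $3.72<\theta<1/w$.

The game in Lemma~\ref{le:game} has $N=2\ell+z+2j+2$ pure strategies in total. By Lemma~\ref{le:transfer} and the identity $\sum_j\binom{z+j+1}{j}w^j=(1-w)^{-z-2}$,
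\begin{equation}\label{eq:series}
\sum_{\ell,a,b,j}c(\ell,a,b)\binom{z+j+1}{j}w^{N/2}
=\frac{w}{(1-w)^2}\sum_{\ell\ge1}w^\ell(H_\kappa^\ell)_{11}.
\end{equation}
The matrix $H_\kappa$ is symmetric, nonnegative and irreducible. If $u>0$ is its unit eigenvector for $\lambda$, then $(H_\kappa^\ell)_{11}\ge u_1^2\lambda^\ell$ for even $\ell$. Thus the right-hand side diverges.

Suppose that each game from Lemma~\ref{le:game} had at most $\theta^{N/2}$ extreme equilibria. At most $N^4$ nonzero terms on the left of \eqref{eq:series} belong to a given $N$, so that side would be bounded by $\sum_N N^4(\theta w)^{N/2}<\infty$. Hence one of these games, say $G$ with $N_0$ pure strategies, satisfies $e(G)>\theta^{N_0/2}$.

Make the payoffs of $G$ positive, and form the direct sum of $G$ with the game obtained from it by exchanging the players. This is an $N_0\times N_0$-game. The direct sum of $\lfloor n/N_0\rfloor$ copies of it and of suitably many $1\times1$-games is an $n\times n$-game. By \eqref{eq:sum} it has at least $\theta^{n-N_0}-1$ extreme equilibria. For large $n$ this exceeds $3.72^n$ and hence the vertex bound, so the game is degenerate.
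\end{proof}

\section{A sampling algorithm for enumerating all extreme equilibria\label{se:sampling}}

In this section we make all payoffs positive and work with the polytopes $P$ and $Q$. We describe random procedures that return every completely labeled vertex pair with some probability $\rho$ at least. As in Karger's treatment of minimum cuts \cite{karger}, this bounds the number of these pairs by $1/\rho$ and also gives an algorithm for listing them.

For a set $T$ of labels, let $P_T$ be the possibly empty face of $P$ on which all inequalities in $T$ are binding. If it is nonempty, let $\opt^+(P_T)$ and $\opt^-(P_T)$ be its lexicographically largest and smallest point. These points are vertices of $P$, and for rational data they can be found in polynomial time by linear programming.

For a vertex $x$, let $S(x)$ be the set of labels that are \emph{not} binding at $x$. A \emph{basis} of $x$ is a set of $m$ binding labels with linearly independent normal vectors. The same notation applies to $Q$, where bases have $n$ elements. A pair $(x,y)$ is completely labeled if and only if $S(x)\cap S(y)=\emptyset$.

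\begin{lemma}\label{le:split}
Every basis $I$ of a vertex $x$ of $P$ has a partition $I=I^+\cup I^-$ such that for $\varepsilon\in\{+,-\}$ and every set $T$ of labels,
\[
I^\varepsilon\subseteq T\ \text{ and }\ T\cap S(x)=\emptyset
\quad\Longrightarrow\quad \opt^\varepsilon(P_T)=x .
\]
The same holds for $Q$.
\end{lemma}

\begin{proof}
Let $s_i(v)$ be the slack of the $i$-th inequality at $v$. The slacks with $i\in I$ are affine coordinates with origin $x$, so there are nonzero vectors $u_i$ with $v=x+\sum_{i\in I}s_i(v)u_i$ for all $v$. Put $i$ into $I^+$ if $u_i$ is lexicographically positive, and into $I^-$ otherwise.

If $T\cap S(x)=\emptyset$, then $x\in P_T$. If moreover $I^+\subseteq T$, then for every $v\in P_T$ the vector $v-x$ is a nonnegative combination of lexicographically negative vectors. The other sign is symmetric.
\end{proof}

Splitting a basis into its upward and downward part is the idea behind the short proofs of the Upper Bound Theorem \cite{alon-kalai,seidel}. Combining it with a random set $T$ is in the spirit of Clarkson and Shor \cite{clarkson-shor}. The new task is to do this for two polytopes at once, in a way that copes with every pattern of degeneracy.

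\subsection{Arbitrary games}

For every vertex $v$ of $P$ or $Q$, let $I(v)$ be the basis obtained by going through the binding labels in increasing order and keeping the independent ones. Set
\[
\alpha=0.42,\qquad \beta=0.319,\qquad \gamma=0.156,
\]
and consider the procedure in Figure~\ref{fi:sample}. All random choices are independent, and a run ends without output if it meets an empty face. The second stage adapts to the degeneracy of the vertex found in the first one, since labels outside its basis are forced to be binding with a smaller probability.

\begin{figure}[htb]
\noindent\rule{\textwidth}{0.1pt}
\begin{small}\begin{sf}\begin{flushleft}
With probability $1/2$, exchange the roles of $P$ and $Q$;\\
Choose signs $\varepsilon,\delta\in\{+,-\}$ uniformly;\\
Put each label into $T$ with probability $\alpha$;\\
Set $x=\opt^\varepsilon(P_T)$;\\
Put each label in $I(x)$ into $T'$ with probability $\beta$,\\
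\qquad and each other label with probability $\gamma$;\\
Set $y=\opt^\delta(Q_{S(x)\cup T'})$;\\
Output the pair of $x$ and $y$.
\end{flushleft}\end{sf}\end{small}
\noindent\rule{\textwidth}{0.1pt}
\caption{Sampling procedure}
\label{fi:sample}
\end{figure}

Every output is a completely labeled vertex pair. Conversely, each such pair is returned reasonably often.

\begin{lemma}\label{le:sample}
Every completely labeled vertex pair is the output of the procedure with probability at least $3.91^{-N/2}$.
\end{lemma}

\begin{proof}
Fix such a pair $(x,y)$, and let $I=I(x)$ and $J=I(y)$. Write $\beta_i=\beta$ for $i\in I$ and $\beta_i=\gamma$ otherwise. Assume first that the roles are not exchanged, and fix the signs. By Lemma~\ref{le:split}, the output is $(x,y)$ whenever
\begin{equation}\label{eq:event}
I^\varepsilon\subseteq T,\qquad T\cap S(x)=\emptyset,\qquad
J^\delta\setminus S(x)\subseteq T',\qquad T'\cap S(y)=\emptyset .
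\end{equation}
This event has probability
\[
\alpha^{|I^\varepsilon|}(1-\alpha)^{|S(x)|}
\prod_{i\in J^\delta\setminus S(x)}\beta_i\prod_{i\in S(y)}(1-\beta_i).
\]
The geometric mean over the four pairs of signs is
\[
p_1=\alpha^{|I|/2}(1-\alpha)^{|S(x)|}
\prod_{i\in J\setminus S(x)}\sqrt{\beta_i}\prod_{i\in S(y)}(1-\beta_i).
\]
Let $p_2$ be the analogous number for the exchanged roles. By the inequality of arithmetic and geometric means, the probability of the output $(x,y)$ is at least $\sqrt{p_1p_2}$.

The product $p_1p_2$ has one factor for each label. This factor depends only on whether the label is binding at one or at both vertices, and on how many of the bases $I,J$ contain it:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|c|c|c|}\hline
\text{binding at}&\text{in no basis}&\text{in one basis}&\text{in both bases}\\ \hline\hline
\text{one vertex}&(1-\alpha)(1-\gamma)&(1-\alpha)(1-\beta)\sqrt\alpha&\text{impossible}\\ \hline
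\text{both vertices}&1&\sqrt{\alpha\gamma}&\alpha\beta\\ \hline
\end{array}
\]
Put $\omega=0.2559$. The two entries of the middle column are $0.25597\ldots$ and $0.25596\ldots$, so they exceed $\omega$. Since $|I|+|J|=N$, there are as many labels in no basis as in both bases, and we can pair them off. Each pair contributes at least
\[
(1-\alpha)(1-\gamma)\cdot\alpha\beta=0.48952\cdot0.13398>0.0655>\omega^2 .
\]
Hence $p_1p_2\ge\omega^N$, and the claim follows from $3.91\,\omega>1$.
\end{proof}

This gives the upper bound together with the algorithm. By $\mathcal L$ we denote the encoding length of a rational game.

\begin{thm}\label{th:upper}
Every $m\times n$-game has fewer than $3.91^{(m+n)/2}$ extreme equilibria. For rational games there is a randomized algorithm with running time $3.91^{(m+n)/2}\,\mathrm{poly}(\mathcal L)$ that lists only extreme equilibria, and lists all of them with probability at least $1-2^{-(m+n)}$.
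\end{thm}

\begin{proof}
Let $\rho=3.91^{-N/2}$. A run has at most one output, so Lemma~\ref{le:sample} gives $(e(A,B)+1)\rho\le1$. Now perform $\lceil 2N/\rho\rceil$ independent runs, and discard duplicates and the pair $(0,0)$. A given extreme equilibrium is missed with probability at most $\exp(-2N)<4^{-N}$, and there are fewer than $2^N$ of them.
\end{proof}

Let $E(n)$ be the maximal number of extreme equilibria of an $n\times n$-game. By \eqref{eq:sum} the sequence $E(n)+1$ is supermultiplicative, so $\eta=\lim_{n\to\infty}E(n)^{1/n}$ exists. Theorems~\ref{th:lower} and~\ref{th:upper} show that
\[
3.72\ \le\ \eta\ \le\ 3.91 .
\]

\subsection{Games of fixed rank}

Let the game have rank $k$. After adding a constant to make the payoffs positive, $A+B$ has rank at most $r=k+1$. We use the rank only through the following approximate form of the duality between primal and dual bases in linear programming.

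\begin{lemma}\label{le:bases}
For every completely labeled vertex pair $(x,y)$ there are a basis $I$ of $x$ and a basis $J$ of $y$ with $|I\cap J|\le2r$.
\end{lemma}

\begin{proof}
For a set $X$ of labels, let $\rank_P X$ and $\rank_Q X$ be the ranks of the corresponding normal vectors of $P$ and $Q$, and let $X^c$ be the complement of $X$. Let $A_X$ and $B_X$ be the submatrices formed by the rows in $X^c$ and the columns in $X$, and let $t$ be the number of these columns. Eliminating the unit vectors among the normals gives
\[
|X|-\rank_P X=t-\rank B_X,\qquad n-\rank_Q X^c=t-\rank A_X .
\]
Since $\rank(A_X+B_X)\le r$, the ranks of $A_X$ and $B_X$ differ by at most $r$. Therefore
\begin{equation}\label{eq:dual}
\bigl|\,(|X|-\rank_P X)-(n-\rank_Q X^c)\,\bigr|\le r .
\end{equation}

For $X=S(y)$ we have $\rank_Q X^c=n$, because $y$ is a vertex. So by \eqref{eq:dual}, some subset of $S(y)$ with at least $|S(y)|-r$ elements is independent for $P$. All labels in $S(y)$ are binding at $x$, so this subset extends to a basis $I$ of $x$.

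Now take $X=I\cup S(y)$. Then $|X|-\rank_P X\le r$, and \eqref{eq:dual} gives $\rank_Q X^c\ge n-2r$. The labels in $X^c$ are binding at $y$ and lie outside $I$. Extending a maximal independent subset of them to a basis $J$ of $y$ proves the lemma.
\end{proof}

If the two bases are almost disjoint, the two stages can share their random choices. We modify the procedure accordingly, and now use
\[
\alpha=\frac25,\qquad\beta=\frac9{34},\qquad \nu=\sum_{i=0}^{2k+2}\binom Ni .
\]
The roles and the signs are chosen as before. Then we choose one of the $\nu$ sets $U$ of at most $2r$ labels uniformly. Independently, each label outside $U$ is put either into $T$ (with probability $\alpha$), or into $T'$ (with probability $\beta$), or into neither. The output consists of
\[
x=\opt^\varepsilon(P_{U\cup T})\quad\text{and}\quad y=\opt^\delta(Q_{U\cup S(x)\cup T'}).
\]

\begin{lemma}\label{le:samplerank}
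In a game of rank $k$, every completely labeled vertex pair is the output of the modified procedure with probability at least $\nu^{-1}(9/85)^{N/4}$.
\end{lemma}

\begin{proof}
Fix the pair $(x,y)$ and bases $I,J$ as in Lemma~\ref{le:bases}. We condition on $U=I\cap J$, which has probability $1/\nu$. The labels in $U$ are binding at both vertices. So if the roles are not exchanged, the output is $(x,y)$ whenever the conditions \eqref{eq:event} hold for all labels outside $U$.

These are independent conditions on the single labels. For each label we determine the geometric mean of its probability over the four pairs of signs.
\begin{itemize}
\item A label in $S(x)$ only has to avoid $T$. This gives $1-\alpha$.
\item A label in $S(y)$ has to avoid $T'$. If it lies in $I^\varepsilon$, it has to be in $T$, which already implies that it avoids $T'$. This gives $\sqrt{\alpha(1-\beta)}$ for labels in $I$, and the larger value $1-\beta$ otherwise.
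\item A label that is binding at both vertices gives $\sqrt\alpha$ if it lies in $I\setminus J$, and $\sqrt\beta$ if it lies in $J\setminus I$. Otherwise it gives $1$.
\end{itemize}
Multiply each of these numbers by its counterpart for the exchanged roles. Every label then contributes at least
\[
\min\Bigl\{(1-\alpha)\sqrt{\alpha(1-\beta)},\ \sqrt{\alpha\beta}\Bigr\},
\]
and both numbers equal $\sqrt{9/85}$. The inequality of arithmetic and geometric means finishes the proof as in Lemma~\ref{le:sample}.
\end{proof}

Since $\sqrt{85/9}<3.08$, the argument for Theorem~\ref{th:upper} now yields:

\begin{thm}\label{th:rank}
Every $m\times n$-game of rank $k$ has fewer than $\nu\cdot3.08^{(m+n)/2}$ extreme equilibria, where $\nu=\sum_{i\le2k+2}\binom{m+n}{i}$. For rational games of rank $k$ there is a randomized algorithm with running time $\nu\cdot3.08^{(m+n)/2}\,\mathrm{poly}(\mathcal L)$ that lists only extreme equilibria, and lists all of them with probability at least $1-2^{-(m+n)}$.
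\end{thm}

For square games, $\nu$ is polynomial in $n$ if $k$ is fixed, and it is $2^{o(n)}$ whenever $k=o(n)$. In this whole range, enumeration takes exponentially less time than writing down the output for the games of Theorem~\ref{th:lower}, provided that $\mathcal L$ is polynomial in $n$. It also follows that those games, and any others with as many extreme equilibria, satisfy $\rank(A+B)=\Omega(n)$.

\section{Games with a fixed number of rows\label{se:rows}}

Now let $m\ge2$ be fixed and $n\to\infty$. Then $\overline P$ has $O(n^{\lfloor m/2\rfloor})$ vertices and $\overline Q$ has $O(n^m)$. We show that the rank determines how much of the product of these bounds can be attained.

\begin{lemma}\label{le:face}
Consider a game of rank $k$, and let $K$ be the support of $y$ for a vertex $(y,\pi_1)$ of $\overline Q$. Then $|K|\le m$, and the face of $\overline P$ on which all labels in $K$ are binding is a polytope of dimension at most $\min\{m-1,\ m-|K|+k\}$.
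\end{lemma}

\begin{proof}
Let $A_K$ and $B_K$ consist of the columns in $K$. Since $(y,\pi_1)$ is a vertex, the $(m+1)\times(|K|+1)$-matrix
\[
\begin{pmatrix}A_K&-\one\\ \one^T&0\end{pmatrix}
\]
has full column rank. So $|K|\le m$, and its left kernel has dimension $m-|K|$.

On the face in question, $\pi_2$ is a linear function of $x$, so the face is a polytope of dimension at most $m-1$. Differences of its points lie in the space
\[
\Lambda=\{(u,\pi)\in\R^m\times\R \,:\, \one^Tu=0,\ u^TB_K=\pi\one^T\}.
\]
The condition $u^T(A+B)=0$ defines a subspace of $\Lambda$ of codimension at most $k$. On this subspace $u^TA_K+\pi\one^T=0$, so it is contained in the left kernel above. Hence $\dim\Lambda\le m-|K|+k$.
\end{proof}

\begin{thm}\label{th:rows}
Fix $m\ge2$ and $0\le k<m$. The maximal number of extreme equilibria of an $m\times n$-game of rank $k$ is $\Theta(n^{m+\lfloor k/2\rfloor})$. Without a rank restriction it is $\Theta(n^{m+\lfloor(m-1)/2\rfloor})$.
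\end{thm}

\begin{proof}
A vertex of $\overline Q$ is determined by its support and its set of binding rows, so $O(n^s)$ vertices have a support of size $s\le m$. By Lemma~\ref{le:face} and the Upper Bound Theorem, each of them has $O(n^{\lfloor d/2\rfloor})$ partners, where $d=\min\{m-1,m-s+k\}$. The exponent $s+\lfloor d/2\rfloor$ is at most $m+\lfloor k/2\rfloor$ and, whatever the rank, at most $m+\lfloor(m-1)/2\rfloor$. This proves both upper bounds.

For the lower bounds it suffices to treat rank $k<m$. Let $x^0=\one/m$, let $L$ be a $k$-dimensional subspace of $\one^\perp$, and let $\Pi$ be the orthogonal projection onto $L$. Put $a_i=e_i-x^0$ and $b_i=\Pi a_i-a_i$, where $e_1,\dots,e_m$ are the unit vectors. The game has two groups of columns. For each $i$, the first group contains $q=\lfloor n/(2m)\rfloor$ columns with payoff vectors $a_i$ in $A$ and $b_i$ in $B$. The remaining at least $n/2$ columns have payoff vectors $-c_j$ in $A$ and $c_j$ in $B$. All columns of $A+B$ lie in $L$, so the game has rank $k$.

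Every affine function on $x^0+L$ is the restriction of a linear one. Hence we can choose the $c_j$ such that
\[
X=\{x\in x^0+L \,:\, c_j^Tx\le0\text{ for all }j\}
\]
is a polytope of positive vectors with $\Omega(n^{\lfloor k/2\rfloor})$ vertices. For $k\ge2$ we take a small dual cyclic polytope around $x^0$, and for $k\le1$ a point or a short segment.

The vectors $b_i$ sum to zero and span $\one^\perp\cap L^\perp$. So all columns of the first group are binding at $(x,\pi_2)\in\overline P$ if and only if $\pi_2=0$ and $x\in x^0+L$. Thus $X\times\{0\}$ is the face of $\overline P$ with these labels.

Now select one copy of each $a_i$, and let $y$ be uniform on the selected columns. Then $Ay=0$, so $(y,0)\in\overline Q$ has the labels of all rows and of all unselected columns. It is the only point with these labels and hence a vertex. Each of the $q^m$ vertices obtained in this way forms an extreme equilibrium with each vertex of $X\times\{0\}$.
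\end{proof}

In particular, for odd $m$ the product of the two vertex bounds has the right order for arbitrary games, whereas games of rank~1 have only $O(n^m)$ extreme equilibria.

\section{Conclusion and outlook}

The maximal number of extreme equilibria of an $n\times n$-game grows like $\eta^{n+o(n)}$ with $3.72\le\eta\le3.91$. The same two constants enclose the worst-case time of randomized enumeration, and a sublinear rank lowers the base to at most $3.08$.

The exact value of $\eta$ remains open. For fixed rank, Proposition~\ref{pr:zerosum} and Theorem~\ref{th:rank} leave the interval from $\varphi^2=2.618\ldots$ to $3.08$, and we do not know whether any fixed rank allows a larger base than $\varphi^2$. It would also be desirable to have deterministic algorithms with the running times obtained here.

\end{document}
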